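# The oracle complexity of determining the generalized Nash Fairness solution set for Bi-Objective Discrete Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how many single-objective problems must be solved to determine all generalized Nash Fairness ($\rho$-$NF$) solutions of a Bi-Objective Discrete Optimization (BODO) problem. We treat Min-Min BODO and Max-Min BODO with $\rho>1$, for fixed $\rho$. Nguyen, Baiou and Nguyen gave a recursive Newton-like algorithm for these cases and left its complexity open.

We settle the oracle complexity of the problem, up to factors depending on $\rho$, when the objectives take values in $\{1,\dots,U\}$. Let $k$ be the number of $\rho$-$NF$ solutions, and let $\mathrm{cert}$ be the least number of monotone quasi-convex scalarizations whose optima certify the solution set. A modified algorithm solves at most $26\,\mathrm{cert}+O(k\log(2+U/k^{3/2}))$ problems, and all but at most $k-1$ of them are weighted sums. Both terms are necessary for algorithms, even randomized ones, that use the two scalarizations of Nguyen, Baiou and Nguyen. In that model the best competitive ratio is $\Theta(\log U)$. The worst-case number of problems solved and the maximum number of solutions are both $\Theta(U^{2/3})$.

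*Keywords:* Bi-Objective Discrete Optimization, Generalized Nash Fairness solution, Weighted sum, Oracle complexity, Lattice polygon

## 1. Introduction

The Pareto set of a BODO problem can be too large to compute or to present to a decision maker. Proportional fairness [5] selects a subset of it, the $\rho$-$NF$ solution set, where $\rho$ weighs the first objective against the second. These solutions were studied for the assignment problem in [3], and the two extreme ones were computed for minimization problems in [2]. Maximization, where there is at most one solution, is treated in [4]. A related notion for lotteries over harmful alternatives appears in [6].

The closest work is that of Nguyen, Baiou and Nguyen [1]. Their main result (Theorems 7 and 9) is a finite recursive algorithm that determines the whole set for Min-Min BODO and for Max-Min BODO with $\rho>1$. It uses weighted sums, which we call $F$-calls, and a piecewise linear scalarization, which we call $G$-calls. Its number of recursive calls is bounded by the size of the Pareto set, and no lower bound is given.

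One can also compute all $N$ extreme supported solutions with $O(N)$ weighted sums [7, 8] and then test each vertex and edge. To our knowledge, no better general bound was available. It can be far from optimal, since an instance with $N=\Theta(U^{2/3})$ can have a certificate of constant size.

We compare an algorithm with the shortest certificate of the instance at hand, in the spirit of [9, 10]. Let $\mathcal S\subseteq\{1,\dots,U\}^2$ be the set of feasible objective vectors, let $k$ be its number of $\rho$-$NF$ solutions, and put
$$\Lambda(k,U)=k\log\left(2+U/k^{3/2}\right).$$
For both cases above, we prove the following.

- A deterministic algorithm determines the solution set with at most $26\,\mathrm{cert}(\mathcal S)+O(\Lambda(k,U))$ calls, of which at most $k-1$ are $G$-calls (Theorems 1 and 2). The certificate may use any monotone quasi-convex scalarizations and may exploit integrality.
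- No bound polynomial in $k$ and $\log U$ exists: $\Omega(U^{2/3})$ calls can be needed when $k=1$ (Theorem 3).
- With $F$- and $G$-calls, $\Omega(\Lambda(k,U))$ calls can be needed on instances with $\Theta(k)$ solutions and $\mathrm{cert}(\mathcal S)=O(k)$. This holds for every $k$ up to a small constant times $U^{2/3}$ (Theorem 4).

The Newton and chord steps of the algorithm come from [1]. The area argument for chord steps is classical (see [11]). The lower bounds use Jarník's idea of building polygons from primitive vectors [13] and the nested functions of Nemirovski and Yudin [14]. Theorem 3 is analogous to the lower bound for uniqueness of Tarski fixed points [15]. The main new ingredients are Lemmas 6 and 7, which charge Newton steps to an arbitrary certificate, and the instances of Theorem 4.

Throughout, $\rho$ is fixed, and all implied constants depend only on $\rho$.

Section 2 gives the definitions and basic facts. Section 3 presents the algorithm, and Section 4 bounds its number of calls. Section 5 proves the lower bounds. Section 6 contains an example, and Section 7 concludes.

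## 2. Definitions and basic properties

### 2.1. A common form for Min-Min and Max-Min BODO

An *instance* is a finite nonempty set $\mathcal S$ of points $z=(P_z,Q_z)$ with positive coordinates. It is *$U$-bounded* if $\mathcal S\subseteq\{1,\dots,U\}^2$, where $U\ge2$.

For Min-Min BODO put $\sigma=1$ and assume $\rho\ge1$, exchanging the objectives if necessary. For Max-Min BODO put $\sigma=-1$ and assume $\rho>1$. In both cases $\sigma P$ and $Q$ are minimized. With $\kappa=\sigma\rho$ and a *weight* $\alpha\ge0$, define
$$r(z)=P_z/Q_z,\qquad F_\alpha=\kappa P+\alpha Q,\qquad F_\infty=Q,$$
$$G_\alpha=F_\alpha+|P-\alpha Q|=\max\{(\kappa+1)P,\ (\kappa-1)P+2\alpha Q\}.$$
We call $r(z)$ the *ratio* of $z$. Let $h(\alpha)$ be the minimum of $F_\alpha$ over $\mathcal S$, and $M(\alpha)$ the set of minimizers. The function $h$ is increasing, concave and piecewise linear.

**Definition 1.** *A point $y$ refutes a point $z$ if $F_{r(z)}(y)<F_{r(z)}(z)$. A point of $\mathcal S$ is a $\rho$-$NF$ solution, or simply a solution, if no point of $\mathcal S$ refutes it.*

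Dividing by $P_z$ gives Definitions 2 and 3 of [1]. Since $G_\alpha\ge F_\alpha$, with equality exactly at ratio $\alpha$, we also have the test of [1, Lemmas 5 and 11]:
$$z\in\mathcal S\text{ is a solution of ratio }\alpha\iff G_\alpha(z)=h(\alpha).\tag{1}$$

From $F_m(z)=Q_z(\kappa r(z)+m)$ we obtain
$$F_m(z)=F_m(z')\implies (Q_z-Q_{z'})(\kappa r(z)+m)=\kappa Q_{z'}\,(r(z')-r(z)).\tag{2}$$
Hence, along a line on which $\sigma F_m$ is a positive constant, the ratio is a strictly decreasing function of $Q>0$.

Call a weight $t$ *regular* if $\sigma h(t)>0$. Every weight is regular when $\sigma=1$, and any weight below a regular one is regular. The next lemma is a form of the monotonicity used in [1].

**Lemma 1.** *Let $t$ be regular. Distinct points of $M(t)$ have distinct ratios. If $0\le s<t$, $a\in M(s)$, $b\in M(t)$ and $a\ne b$, then*
$$Q_a>Q_b,\qquad r(a)<r(b),\qquad m(a,b):=\frac{\kappa(P_b-P_a)}{Q_a-Q_b}\in[s,t].$$

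*Proof.* The first claim follows from (2). The affine function $\alpha\mapsto F_\alpha(a)-F_\alpha(b)$ is not identically zero, is at most $0$ at $s$, and is at least $0$ at $t$. So $Q_a>Q_b$, and its root $m=m(a,b)$ lies in $[s,t]$.

We have $\sigma F_m(b)>0$. This is clear if $\sigma=1$, and otherwise $F_m(b)\le F_t(b)=h(t)<0$. Now (2) gives $r(a)<r(b)$. □

### 2.2. Calls and certificates

A *scalarization* is a quasi-convex function from the positive quadrant to $\mathbb R\cup\{+\infty\}$ that is nondecreasing in $\sigma P$ and in $Q$. Examples are $F_\alpha$, $G_\alpha$, and the Chebyshev and $\varepsilon$-constraint scalarizations. A *call* returns one minimizer of a scalarization over $\mathcal S$, with ties broken arbitrarily. An *$F$-call* uses some $F_\alpha$ with $0\le\alpha\le\infty$, and a *$G$-call* uses some $G_\alpha$. Algorithms access $\mathcal S$ only through calls.

**Definition 2.** *An instance is consistent with a list of pairs $(\varphi_l,y_l)$ if, for each $l$, it contains $y_l$ and $y_l$ minimizes the scalarization $\varphi_l$ over it. The list is a certificate for a $U$-bounded instance $\mathcal S$ if $\mathcal S$ is consistent with it and all consistent $U$-bounded instances have the same solution set. The least length of a certificate is $\mathrm{cert}(\mathcal S)$.*

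An algorithm that is always correct on $U$-bounded instances makes at least $\mathrm{cert}(\mathcal S)$ calls on $\mathcal S$. The points $y_l$ themselves form a consistent instance, so $k\le\mathrm{cert}(\mathcal S)$.

**Lemma 2.** *Suppose that $h$ has $p$ linear pieces on a closed interval $J\subseteq[0,\infty)$. There are $O(p)$ $F$- and $G$-calls such that all instances consistent with their answers have the same solutions with ratio in $J$.*

*Proof.* Make both calls at each finite endpoint of a piece, make an $F$-call inside each piece, and call $F_\infty$. Let $h'$ be the value function of a consistent instance.

On each piece, the point returned inside it gives $h'\le h$. Concavity gives $h'\ge h$ on a bounded piece. On a piece $[s,\infty)$ we have $h'(\alpha)\ge h(s)+(\alpha-s)\min Q=h(\alpha)$. Thus $h'=h$ on $J$.

Inside a piece, both instances therefore have the same unique minimizer. At an endpoint $\alpha$, (1) decides whether a solution of ratio $\alpha$ exists, and the equations $P=\alpha Q$ and $F_\alpha=h(\alpha)$ determine it. □

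The pieces of $h$ correspond to distinct vertices of the convex hull of $\mathcal S$. A convex lattice polygon of area $A>0$ has $O(A^{1/3})$ vertices [12]. Every $U$-bounded instance thus satisfies
$$k\le\mathrm{cert}(\mathcal S)=O(U^{2/3}).\tag{3}$$

**Lemma 3.** *Finitely many $F$-calls yield a regular weight $\bar\alpha$ that exceeds the ratio of every point of every $M(\alpha)$, $0\le\alpha<\infty$. On $U$-bounded instances, $O(\log U)$ calls suffice.*

*Proof.* If $\sigma=1$, let $y$ minimize $Q$. Every $z\in M(\alpha)$ has $Q_z\ge Q_y$, hence $P_z\le P_y$. Take $\bar\alpha=2r(y)$.

If $\sigma=-1$, let $r^*$ be the largest ratio and take $\bar\alpha=(1+\rho)r^*/2$. This weight is regular because $\bar\alpha<\rho r^*$. We compute $r^*$ by Dinkelbach's method [16], whose analysis we recall from [17]. Start with $\lambda_0=0$. Let $(P_i,Q_i)$ maximize $P-\lambda_iQ$, with value $e_i\ge0$, and put $\lambda_{i+1}=P_i/Q_i$. Stop when $e_i=0$.

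Optimality at step $i$ gives $e_i\ge e_{i+1}+e_iQ_{i+1}/Q_i$, so $e_{i+1}Q_{i+1}\le e_iQ_i/4$. The product $e_iQ_i$ has finitely many possible values. On a $U$-bounded instance its positive values lie in $[1/U,U^2]$. □

## 3. Determining the $\rho$-$NF$ solution set

### 3.1. General idea of the algorithm

As in [1], Procedure *FIND* makes Newton steps and Procedure *EXPLORE* splits an interval of weights at the slope of a chord. We make three changes.

1. *FIND* stops as soon as it leaves the current interval.
2. *EXPLORE* is used only when neither endpoint has a Newton step pointing into the interval.
3. A $G$-call is made only after an edge of the convex hull has been identified.

The arguments of *EXPLORE* will always satisfy
$$0<s<t<\bar\alpha,\qquad a\in M(s),\quad b\in M(t),\qquad r(a)\le s,\quad r(b)\ge t.\tag{4}$$

**Algorithm 1** Determining the $\rho$-$NF$ solution set

**Input:** An instance of Min-Min BODO, or of Max-Min BODO with $\rho>1$.
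**Output:** The set of recorded points.

```
procedure FIND(z, s, t)
    while s ≤ r(z) ≤ t do
        α ← r(z);  z' ← F-call(α)
        if F_α(z') = F_α(z) then record z and return z
        z ← z'
    return nil

procedure EXPLORE(s, a, t, b)
    m ← m(a,b);  c ← F-call(m)
    if F_m(c) = F_m(a) then
        y ← G-call(m)
        if G_m(y) = F_m(a) then record y
    else
        z ← FIND(c, s, t)
        if r(c) ≥ m then
            EXPLORE(s, a, m, c)
            if z ≠ nil and r(z) < t then EXPLORE(r(z), z, t, b)
        else
            EXPLORE(m, c, t, b)
            if z ≠ nil and r(z) > s then EXPLORE(s, a, r(z), z)

main
    compute ᾱ by Lemma 3
    a ← FIND(F-call(0), 0, ᾱ);  b ← FIND(F-call(ᾱ), 0, ᾱ)
    if a ≠ b then EXPLORE(r(a), a, r(b), b)
```

### 3.2. Proof of correctness

**Lemma 4.** *Let $0\le s\le m\le t\le\bar\alpha$ and $c\in M(m)$. If $r(c)>m$, then FIND$(c,s,t)$ calls strictly increasing weights in $(m,t]$. It returns the solution of smallest ratio in $(m,t]$, or nil if there is none. The symmetric statement holds on $[s,m)$ if $r(c)<m$. If $r(c)=m$, it returns $c$.*

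*Proof.* The last claim is immediate, and any returned point is a solution. Suppose that $r(c)>m$. By induction and Lemma 1, the current point $z$ belongs to some $M(\alpha)$ with $m\le\alpha<r(z)$, and each replacement strictly increases its ratio. So the procedure terminates.

Let $z^*$ be a solution with ratio in $(m,t]$. Whenever $\alpha<r(z^*)$, Lemma 1 gives $z=z^*$ or $r(z)<r(z^*)$. The procedure therefore cannot pass $z^*$, and it returns a solution of ratio at most $r(z^*)$. The case $r(c)<m$ is symmetric. □

**Theorem 1.** *For every instance of Min-Min BODO, or of Max-Min BODO with $\rho>1$, Algorithm 1 terminates and returns the $\rho$-$NF$ solution set. If this set has $k$ elements, the algorithm makes at most $k-1$ $G$-calls.*

*Proof.* By Lemmas 3 and 4, the first two runs of *FIND* return the solutions of smallest and largest ratio. So the first call of *EXPLORE* satisfies (4).

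If $F_m(c)<F_m(a)$, then $s<m<t$ and $Q_a>Q_c>Q_b$. The recursive calls then satisfy (4) and have a strictly smaller range $[Q_b,Q_a]$. Since $\mathcal S$ is finite, the recursion ends. By (1) and Lemma 4, only solutions are recorded.

We show by induction that *EXPLORE* records every solution $z^*\ne a,b$ with ratio in $[s,t]$.

Suppose that $F_m(c)=F_m(a)$, so that $a,b\in M(m)$. If $r(z^*)<m$, Lemma 1 gives $r(z^*)<r(a)\le s$, a contradiction. Likewise $r(z^*)>m$ is impossible. Hence $r(z^*)=m$, and the $G$-call finds $z^*$.

Otherwise assume $r(c)\ge m$, the other case being symmetric. If $r(z^*)\le m$, then either $z^*=c$, which *FIND* records, or the first recursive call records $z^*$. If $r(z^*)>m$, then *FIND* returns a solution $z$ with $r(z)\le r(z^*)$. Either $z=z^*$, or the second recursive call records $z^*$.

It remains to count the $G$-calls, which occur exactly at the leaves of the recursion tree. A node with two children finds a solution whose ratio lies in its own open interval $(s,t)$ but in the open interval of neither child. These solutions are distinct from each other and from the two extreme ones. If the tree is nonempty, it therefore has at most $k-2$ nodes with two children, and at most $k-1$ leaves. □

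## 4. Upper bound on the number of calls

In this section, $\mathcal S$ is $U$-bounded and has $k$ solutions.

### 4.1. Calls of Procedure EXPLORE

**Lemma 5.** *The recursion tree has $O(\Lambda(k,U))$ nodes.*

*Proof.* Associate with $(s,a,t,b)$ the triangle $abo$, where $o$ is the intersection of the supporting lines $F_s=h(s)$ and $F_t=h(t)$. This triangle lies in the axis-parallel rectangle with diagonal $ab$, so its area is at most $U^2$. At an internal node it contains the non-collinear integer points $a,b,c$, so its area is at least $1/2$.

At such a node, the line $F_m=h(m)$ is parallel to $ab$. It meets the other sides at $a'=a+\lambda(o-a)$ and $b'=b+\lambda(o-b)$, and $c\in[a',b']$. The triangles of $(s,a,m,c)$ and $(m,c,t,b)$ are $aa'c$ and $cb'b$. Together they have a fraction $\lambda(1-\lambda)\le1/4$ of the area of $abo$. Replacing $(m,c)$ by $(r(z),z)$ passes to a sub-arc of the convex boundary, whose triangle is contained in the previous one.

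By the proof of Theorem 1, each depth has fewer than $k$ nodes. The number of internal nodes at depth $j$ is therefore at most $\min\{2^j,\ k,\ 2U^24^{-j}\}$. The depths with $2^j\le k$ or $2U^24^{-j}\le k$ contribute $O(k)$ in total. There are $O(\log(2+U/k^{3/2}))$ other depths, and fewer than $k$ leaves. □

### 4.2. Calls of Procedure FIND

In each run of *FIND*, set aside the last call. Divide the other calls into *blocks* of 13 consecutive calls, leaving at most 12 over.

Denote the weights of a block by $\alpha_0,\dots,\alpha_{12}$ and its answers by $z_0,\dots,z_{12}$. Then $r(z_i)=\alpha_{i+1}$, where $\alpha_{13}$ is the next weight of the run. The block is *narrow* if $\alpha_0$ and $\alpha_{13}$ differ by a factor of at most $1+\eta$, where $\eta>0$ is a small constant depending on $\rho$.

Write $s<t$ for the weights $\alpha_0,\alpha_{12}$ in increasing order, and $a\in M(s)$, $b\in M(t)$ for their answers. A *witness* for the block is an integer point $v$, not necessarily in $\mathcal S$, that is refuted by neither $a$ nor $b$ and satisfies
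$$s\le r(v)\le t,\qquad Q_b\le Q_v\le Q_a,\qquad F_s(v)\ge h(s),\qquad F_t(v)\ge h(t).$$
Thus a witness is a possible solution that the two end calls of the block do not exclude.

**Lemma 6.** *If $\eta$ is small enough, every narrow block has a witness.*

*Proof.* Put $K=1.1$ and $Q_i=Q_{z_i}$, and let $J$ be the interval between $\alpha_0$ and $\alpha_{13}$. For $\alpha,\alpha'\in J$ we have $\kappa\alpha+\alpha'=(\kappa+1)\alpha_0(1+O(\eta))$, which has sign $\sigma$. Hence
$$h(\alpha_i)\le F_{\alpha_i}(z_j)=h(\alpha_j)(1+O(\eta))\qquad(0\le i,j\le12).$$
The numbers $Q_i=h(\alpha_i)/(\kappa\alpha_{i+1}+\alpha_i)$ therefore agree up to a factor $1+O(\eta)$. By (2), for small $\eta$ there is $\gamma>0$ such that
$$\gamma\,|r(z)-r(z')|\le|Q_z-Q_{z'}|\le K\gamma\,|r(z)-r(z')|\tag{5}$$
whenever $F_m(z)=F_m(z')$, both $m$ and $r(z)$ lie in $J$, and $Q_{z'}$ lies between $Q_0$ and $Q_{12}$.

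We assume that the weights increase. For a decreasing run, change the signs of all weights, ratios and $Q$-coordinates. This preserves the values of $F$, as well as (2) and (5), and the calculation below is unchanged.

Put $d_i=\alpha_{i+1}-\alpha_i$, $\Delta_i=Q_{i-1}-Q_i$ and $m_i=m(z_{i-1},z_i)\in[\alpha_{i-1},\alpha_i]$. For every $\beta$,
$$\gamma d_i\le\Delta_i\le K\gamma d_i,\qquad F_\beta(z_i)-F_\beta(z_{i-1})=(m_i-\beta)\Delta_i.\tag{6}$$

*Case 1: $d_{i+3}+\dots+d_{12}\ge Kd_i$ for some $i\in\{0,4\}$.* Take $v=z_i$, whose ratio is $\beta=\alpha_{i+1}$. By (6), $z_0$ does not refute $v$. Neither does $z_{12}$, because
$$F_\beta(z_{12})-F_\beta(z_i)\ge-d_i\Delta_{i+1}+d_{i+1}\sum_{l=i+3}^{12}\Delta_l\ge\gamma d_{i+1}\Big(\sum_{l=i+3}^{12}d_l-Kd_i\Big)\ge0.$$
The other conditions hold because $v$ is a feasible point of the block.

*Case 2: $d_3+\dots+d_{12}<Kd_0$ and $d_7+\dots+d_{12}<Kd_4$.* Choose $j\in\{8,10,12\}$ with $\delta:=d_{j-1}+d_j<Kd_4/3$, and put $m=m_j$. Let $u$ be the point of ratio $m$ on the line $z_{j-1}z_j$. By (5), $0\le Q_u-Q_{j-1}\le K\gamma d_{j-1}$. Define
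$$v=z_{j-1}+\mu(z_{j-1}-z_j),$$
where $\mu\ge0$ is the least integer for which $Q_v\ge Q_u$. Then $v$ is an integer point. Since $K^2(1+K)<3$,
$$0\le Q_v-Q_{j-1}\le K\gamma\delta\le\Delta_4/(1+K).\tag{7}$$
In particular, $Q_{12}\le Q_v\le Q_3$. Put $\beta=r(v)$. Applying (5) to $u$ and $v$ gives $0\le m-\beta\le K\delta<d_4$, so $\alpha_4\le\beta\le m\le\alpha_j$.

We first check the conditions at the end $z_{12}$. For every $\alpha$ we have $F_\alpha(v)-F_\alpha(z_j)=(\alpha-m)(Q_v-Q_j)$. Taking $\alpha=\alpha_{12}$ gives $F_{\alpha_{12}}(v)\ge h(\alpha_{12})$. Taking $\alpha=\beta$ and using (6) gives $F_\beta(v)\le F_\beta(z_j)\le F_\beta(z_{12})$.

At the other end, the hypothesis of Case 2 gives $m-\alpha_0\le(1+K)(\alpha_3-\alpha_0)$. By (6) and (7),
$$F_{\alpha_0}(v)-h(\alpha_0)=\sum_{l=1}^{j-1}(m_l-\alpha_0)\Delta_l-(m-\alpha_0)(Q_v-Q_{j-1})\ge(m_4-\alpha_3)\Delta_4\ge0.$$

Finally, the polygonal line $z_0\dots z_{j-1}$ has a point $\tilde v$ of ratio $\beta$, on a segment $[z_{l-1},z_l]$ with $\alpha_l\le\beta$. By (6), $F_\beta(\tilde v)\le F_\beta(z_0)$ and $F_m(\tilde v)\ge F_m(z_j)=F_m(v)$. The vector $\tilde v-v$ is a multiple of $(\beta,1)$, on which $F_m$ and $F_\beta$ have the same sign. Hence $F_\beta(v)\le F_\beta(\tilde v)\le F_\beta(z_0)$, and $z_0$ does not refute $v$. □

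**Lemma 7.** *The number of narrow blocks, over all runs of FIND, is at most $2\,\mathrm{cert}(\mathcal S)$.*

*Proof.* Consider a run that starts from $c\in M(m)$. Its blocks lie in the open interval between $m$ and its last weight, which contains no ratio of a solution by Lemma 4. This interval lies in the interval of the calling node and is disjoint from the intervals of its children. For the first two runs, it lies below or above the interval of the root. So the intervals $[s,t]$ of all blocks are pairwise disjoint, and no witness is a solution of $\mathcal S$.

A witness $v$ satisfies $F_s(v)\ge F_s(a)$ with $Q_v\le Q_a$, and $F_{r(v)}(v)\le F_{r(v)}(b)$ with $Q_v\ge Q_b$. Thus $P_v$ lies between $P_a$ and $P_b$, and $v\in\{1,\dots,U\}^2$.

Take a shortest certificate $(\varphi_l,y_l)$ and let $R$ be the set of its points. For each witness $v$ there is an index $l$ such that

1. $y_l$ refutes $v$, or
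2. $\varphi_l(v)<\varphi_l(y_l)$.

Otherwise $R\cup\{v\}$ would be a consistent $U$-bounded instance having $v$ as a solution. We show that each index serves at most one block in each of these two ways.

If $y\in\mathcal S$ has $Q_y\ge Q_a$, then with $\beta=r(v)$,
$$F_\beta(y)-F_\beta(a)=F_s(y)-F_s(a)+(\beta-s)(Q_y-Q_a)\ge0.$$
So $y$ does not refute $v$. The same holds if $Q_y\le Q_b$. In the first case, therefore, $Q_{y_l}\in(Q_b,Q_a)$. By Lemma 1, these open intervals are disjoint for different blocks.

Suppose that the second case holds, with the same $l$, for witnesses $v,v'$ of blocks $(s,a,t,b)$ and $(s',a',t',b')$ with $t<s'$. Then $Q_v\ge Q_b\ge Q_{a'}\ge Q_{v'}$, and
$$F_t(v')-F_t(a')=F_{s'}(v')-F_{s'}(a')+(s'-t)(Q_{a'}-Q_{v'})\ge0.$$
Hence $F_t\ge h(t)=F_t(b)$ on the segment $[v,v']$. A point $u$ of this segment with $Q_u=Q_b$ thus has $\sigma P_u\ge\sigma P_b$. Monotonicity and quasi-convexity give
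$$\varphi_l(b)\le\varphi_l(u)\le\max\{\varphi_l(v),\varphi_l(v')\}<\varphi_l(y_l).$$
This contradicts the optimality of $y_l$. □

**Theorem 2.** *On every $U$-bounded instance $\mathcal S$ of Min-Min BODO, or of Max-Min BODO with $\rho>1$, that has $k$ solutions, Algorithm 1 makes at most*
$$26\,\mathrm{cert}(\mathcal S)+O\big(k\log(2+U/k^{3/2})\big)$$
*calls.*

*Proof.* The narrow blocks contain at most $26\,\mathrm{cert}(\mathcal S)$ calls. The intervals between $\alpha_0$ and $\alpha_{13}$ of the blocks have disjoint interiors and lie in $[1/U,U]$, so only $O(\log U)$ blocks are not narrow.

Each run has at most 13 calls outside its blocks. By Lemma 5, these calls and the calls made directly by *EXPLORE* number $O(\Lambda(k,U))$. The initialization takes $O(\log U)$ calls, and $\log U=O(\Lambda(k,U))$ for all $k\ge1$. □

## 5. Lower bounds

In this section, algorithms may be randomized and may know $U$. They must return the solution set with probability at least $2/3$ on every $U$-bounded instance. Calls break ties lexicographically. We write $c_\rho$ for a sufficiently small positive constant.

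### 5.1. Lattice polygons with prescribed ratios

Decrease $\eta$ if necessary, so that $\kappa\alpha+\alpha'$ has sign $\sigma$ and is bounded away from zero for $\alpha,\alpha'\in[1-\eta,1+3\eta]$. Define
$$\mathcal M_q=\{\rho p/p'\in[1,1+\eta]:\ p,p'\in\mathbb N,\ \gcd(p,p')=1,\ q/2\le p'\le q\}.$$
Distinct elements of $\mathcal M_q$ differ by at least $1/q^2$. Coprime pairs have asymptotic density $6/\pi^2$ in the dilates of a fixed polygon, so $|\mathcal M_q|=\Theta(q^2)$ for large $q$.

**Lemma 8.** *Let $q$ and $D=U/q^3$ be large enough. Take $m_1<\dots<m_\ell$ in $\mathcal M_q$, and $\tau_0<\dots<\tau_\ell$ in $[1-\eta,1+2\eta]$ with gaps at least $1/(2q^2)$. There are integer points $x_0,\dots,x_\ell\in[U/4,3U/4]^2$ with*
$$m(x_{i-1},x_i)=m_i,\qquad \tau_i<r(x_i)\le\tau_i+O(q/U),\qquad Q_{x_{i-1}}-Q_{x_i}=\Theta(U(\tau_i-\tau_{i-1})).$$

*Proof.* Let $x_0$ have $Q=\lfloor U/2\rfloor$ and $P=\lfloor\tau_0Q\rfloor+1$. Write $m_i=\rho p/p'$. Obtain $x_i$ from $x_{i-1}$ by adding $(\sigma p,-p')$ repeatedly until the ratio exceeds $\tau_i$.

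These steps preserve $F_{m_i}$. By (2), as long as $Q\ge U/3$, each step lowers $Q$ by $\Theta(q)$ and raises the ratio by $\Theta(q/U)=\Theta(1/(Dq^2))$. The total increase of the ratio is $O(\eta)$, so $Q$ decreases by $O(\eta U)$ in all. For small $\eta$, it stays above $U/3$, and the claims follow. □

These points form a convex chain. Among them, $x_i$ minimizes $F_\alpha$ exactly when $m_i\le\alpha\le m_{i+1}$, where $m_0=0$ and $m_{\ell+1}=\infty$.

For example, take $D$ constant, $\ell=\Theta(U^{2/3})$ and all $\tau_i\ge1+\eta$. By Lemma 1, the call $F_0$ excludes all ratios below $r(x_0)$, and $h$ is linear on $[r(x_0),\infty)$. By Lemma 2, this chain has a certificate of constant size, as claimed in the introduction.

### 5.2. Instances with a single solution

**Theorem 3.** *For every integer $1\le\ell\le c_\rho U^{2/3}$, there is a $U$-bounded instance with exactly one solution and $\mathrm{cert}=\Theta(\ell)$ on which every algorithm makes at least $\ell/3$ calls in expectation, whatever scalarizations it uses.*

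*Proof.* Choose $q=\Theta(U^{1/3})$ so that $D$ is at least a large constant. Apply Lemma 8 with $\tau_i=m_{i+1}$ for $i<\ell$ and $\tau_\ell=m_\ell+1/q^2$. Let $\mathcal S=\{x_0,\dots,x_\ell\}$. For $i<\ell$, the point $x_{i+1}$ refutes $x_i$. The only solution is $x_\ell$.

No other point refutes $x_i$. Put $\beta=r(x_i)$ and, if $i+2\le\ell$, put $g=m_{i+2}-m_{i+1}$. By Lemma 8,
$$F_\beta(x_{i+2})-F_\beta(x_i)\ge-O(q/U)\cdot O(Ug)+\frac g2\cdot\Omega(U/q^2)=qg\,(\Omega(D)-O(1))>0.$$
Moreover, $F_\beta$ decreases along the chain up to $x_{i+1}$ and increases afterwards.

So deleting any one of $x_1,\dots,x_\ell$ changes the solution set. The runs on $\mathcal S$ and $\mathcal S\setminus\{x_i\}$ coincide until $x_i$ is returned on $\mathcal S$. Each of these $\ell$ points is thus returned with probability at least $1/3$, and each belongs to every certificate. Lemma 2 gives $\mathrm{cert}(\mathcal S)=O(\ell)$. □

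### 5.3. Instances with short certificates

Let $1\le k\le c_\rho U^{2/3}$. We hide an independent search problem under each of $k$ edges of a polygon.

Put $q=\lceil\max\{U^{1/4},C\sqrt k\}\rceil$, with $C$ chosen so that $|\mathcal M_q|\ge2k$, and let $D=U/q^3$. Then
$$D\le q,\qquad \log D=\Omega(\log(2+U/k^{3/2})).$$
By taking $c_\rho$ small, we may assume that $D$ exceeds any required constant.

Apply Lemma 8 with $\ell=2k-1$, taking $\tau_{i-1}=m_i-1/(2q^2)$ and $\tau_i=m_i+1/(2q^2)$ for odd $i$. Let $\mathcal S_0$ consist of all $z\in\{1,\dots,U\}^2$ such that $\sigma P_z\ge\sigma P_x$ and $Q_z\ge Q_x$ for some point $x$ of the polygonal line $x_0\dots x_\ell$.

**Local coordinates.** Fix an odd $i$ and write $m=m_i=\rho p/p'$. Let $o$ be the point of ratio $m$ on the edge $[x_{i-1},x_i]$. Define
$$\xi=\frac{Q_o-Q_z}{p'},\qquad \zeta=\frac{p'}{\rho}\big(F_m(z)-F_m(o)\big),\qquad \theta(\alpha)=\frac{p'^2}{\rho}(\alpha-m).$$
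Then $F_\alpha(z)=F_\alpha(o)-(\rho/p')(\theta\xi-\zeta)$ with $\theta=\theta(\alpha)$. An $F$-call therefore maximizes the *score* $\theta\xi-\zeta$.

The endpoints of the edge have $\zeta=0$ and $\xi=\pm\Theta(D)$. Since $p$ and $p'$ are coprime, every line with integer $\zeta$ carries points of $\mathbb Z^2$ at unit spacing in $\xi$. We fix a rounding rule that moves any point to $\mathbb Z^2$ and changes each of $\xi,\zeta$ by at most 1.

Let $\psi(\xi)$ be the value of $\theta(r(z))$ at the point $z=(\xi,0)$. By (2), $\psi(0)=0$ and $\psi'=\Theta(1/D)$ on the edge. Changing $\zeta$ by at most $D$ changes $P$ by at most 2. For $\xi$ in the range of the edge and $|\zeta|\le D$, we thus have
$$\theta(r(z))=\psi(\xi)+O(1/D).\tag{8}$$

**The hidden points.** For $0\le j\le n$, put
$$n=\lfloor0.01\log_2D\rfloor,\qquad \varepsilon_j=4^{-j}D^{-1/4},\qquad W_j=32^{-j}D^{0.9}.$$
Then $\varepsilon_n\ge D^{-0.27}$ and $W_n\ge D^{0.85}$. Choose signs $\nu_1,\dots,\nu_n$ and integers $w_j\in[W_j,2W_j]$, independently and uniformly. Note that $w_{j+1}\le w_j/16$. Define
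$$\theta_0=0,\quad \theta_{j+1}=\theta_j+\nu_{j+1}\varepsilon_j/2,\qquad g_0=D^{0.8},\quad g_{j+1}=g_j+\tfrac78w_j\varepsilon_j.$$
The intervals $I_j=[\theta_j-\varepsilon_j,\theta_j+\varepsilon_j]$ are nested, and the two possible choices of $I_{j+1}$ are disjoint.

For $0\le j\le n$, *level $j$* consists of the two points $(\xi,\xi\theta_j-g_j)$ with $\xi=\pm w_j$. Their best score is
$$H_j(\theta)=g_j+w_j|\theta-\theta_j|.$$
*Level $n+1$* is the single point
$$z^*=(\xi^*,\ \xi^*\theta_n-g_n-w_n\varepsilon_n/2),\qquad\text{where }\psi(\xi^*)=\theta_n.$$
Here $|\xi^*|=O(D^{0.75})$, so $|\xi^*|\le w_n/4$.

We round all these points and call the result the *cluster* of the edge. Its points have $|\xi|=O(D^{0.9})$ and $-2D^{0.8}\le\zeta<0$. The instance $\mathcal S$ is the union of $\mathcal S_0$ and of $k$ independent clusters, one for each odd $i$. It is $U$-bounded.

**Lemma 9.** *The instance $\mathcal S$ has at least $k$ solutions, and $\mathrm{cert}(\mathcal S)=O(k)$. In each cluster, the best scores compare strictly as follows, for $0\le j\le n$.*

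1. *If $|\theta-\theta_j|\ge\varepsilon_j$, level $j$ beats all later levels.*
2. *If $\theta\in I_j$, level $j$ beats all earlier levels and $\mathcal S_0$.*
3. *If $|\alpha-m|\ge1/(2q^2)$, an endpoint of the edge beats the whole cluster.*

*Proof.* Rounding changes a score by at most $1+|\theta|$. This is negligible against the margins below, since $w_j\varepsilon_j\ge D^{0.58}$.

For item 1, put $x=|\theta-\theta_j|\ge\varepsilon_j$. If $j<n$, then
$$H_{j+1}(\theta)\le g_j+\tfrac78w_jx+\tfrac1{16}w_j\cdot\tfrac32x=H_j(\theta)-w_jx/32.$$
Also $|\theta-\theta_{j+1}|\ge\varepsilon_{j+1}$, so the argument repeats. If $j=n$, the score of $z^*$ is at most $g_n+\frac34w_nx$.

For item 2, $\theta\in I_{j+1}$ gives $H_j(\theta)\le g_j+\frac34w_j\varepsilon_j\le H_{j+1}(\theta)-w_j\varepsilon_j/8$. For $\theta\in I_0$, the best score in $\mathcal S_0$ is attained at an endpoint of the edge. It is $O(D^{0.75})$, which is much less than $g_0$.

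For item 3, we have $|\theta|\ge1/(8\rho)$. An endpoint then scores $\Omega(D|\theta|)$, and the cluster scores $O(D^{0.9}|\theta|)$. In particular, the other clusters contain no minimizer of $F_\alpha$ when $|\alpha-m|<1/(2q^2)$.

By (8), $\theta(r(z^*))$ is within $\varepsilon_n/4$ of $\theta_n$. There, $z^*$ scores at least $g_n+\frac7{16}w_n\varepsilon_n$, and level $n$ scores at most $g_n+\frac14w_n\varepsilon_n$. So $z^*$ is a solution, and there are at least $k$ solutions.

To build a certificate, make the $F$-call at $\theta=\theta_n-\varepsilon_n$. By items 1 and 2, it returns the point of level $n$ with $\xi<0$. By (8), this point has $\theta(r)\le-\Omega(D^{-0.15})<-\varepsilon_0$. In any instance containing this point, all weights up to $1+2\eta$ are regular. By Lemma 1, no consistent instance has a solution with $\theta(r)\in(-\varepsilon_0,\theta_n-\varepsilon_n)$. The call at $\theta_n+\varepsilon_n$ excludes $(\theta_n+\varepsilon_n,\varepsilon_0)$ in the same way.

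Doing this for all clusters leaves $2k+1$ closed intervals of weights. On them, $h$ is attained by the points $x_i$ and by the levels $0$, $n$ and $n+1$. It therefore has $O(k)$ pieces there, and Lemma 2 completes a certificate of length $O(k)$. □

The points of $\mathcal S_0$ prevent $G$-calls from locating the deep levels.

**Lemma 10.** *If a cluster point $z=(\xi,\zeta)$ minimizes $G_\alpha$ over $\mathcal S$, then $\theta(\alpha)=\psi(\xi)+O(1/D)$.*

*Proof.* Since $\rho-\sigma<2\rho$ and $\eta$ is small, there are positive integers $A,B$, depending only on $\rho$, with
$$\rho A-(1+\eta)B\ge1,\qquad(\rho-\sigma)A<2(1-\eta)B.$$
Put $e^-=(-\sigma,\lceil\rho\rceil+1)$ and $e^+=(\sigma A,-B)$, in $(P,Q)$-coordinates. Then $F_m(e^\pm)\ge1$. On the other hand, $F_m(z)-F_m(o)\ge-4\rho D^{0.8}/q\ge-1$, and the $Q$-coordinates of $z+e^\pm$ lie in the range of the edge. So $z+e^\pm\in\mathcal S_0$. The ratios of these two points differ from $r(z)$ by at most $C'/U$, for a constant $C'$.

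If $r(z)>\alpha+C'/U$, then $G_\alpha=(\kappa+1)P$ at both $z$ and $z+e^-$, and the move lowers $G_\alpha$ by $\rho+\sigma>0$.

If $r(z)<\alpha-C'/U$, then $\alpha>1-\eta$ and $G_\alpha=(\kappa-1)P+2\alpha Q$ at both $z$ and $z+e^+$. The move changes $G_\alpha$ by $(\rho-\sigma)A-2\alpha B<0$.

Hence $|r(z)-\alpha|\le C'/U$, and (8) gives the claim. □

**Theorem 4.** *Let $1\le k\le c_\rho U^{2/3}$ be an integer. For every algorithm that uses only $F$- and $G$-calls, there is a $U$-bounded instance with $\Theta(k)$ solutions and $\mathrm{cert}=\Theta(k)$ on which it makes $\Omega(k\log(2+U/k^{3/2}))$ calls in expectation.*

*Proof.* By Lemma 9 and (3), every outcome of the construction has the stated parameters.

Say that a call *addresses* the cluster with slope $m$ if its weight satisfies $|\alpha-m|<1/(2q^2)$. A call addresses at most one cluster. By Lemmas 9 and 10, a cluster contains no minimizer of a call that does not address it. This includes $F_\infty$, since $x_\ell$ has smaller $Q$ than every cluster point. It is enough to show that each cluster is addressed $\Omega(n)$ times in expectation.

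Fix one cluster, and condition on the other clusters and on the random choices of the algorithm. Put $L=\lfloor n/20\rfloor$. We define a simulated run that keeps an index $j$, initially 0, and has exposed exactly the variables of levels $0,\dots,j$. At an addressing call with parameter $\theta$, it increases $j$ as long as $j<n$ and $\theta\in I_j$. If $j$ reaches $n$, it aborts. Otherwise it answers as if the levels after $j$ were absent. It also aborts before an $(L+1)$-th addressing call. Given the history of this run, the unexposed variables remain independent and uniform.

We bound the probabilities of three events.

*The index reaches $n$.* Within one call, each increase of $j$ is followed by another with probability at most $1/2$, because the two choices of the next interval are disjoint. So the expected final index is at most $2L$. By Markov's inequality, this event has probability at most $1/10$.

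*A simulated answer differs from the true one.* This requires a true minimizer in a level $l>j$, while $\theta\notin I_j$. For an $F$-call, Lemma 9 excludes it. For a $G$-call, Lemma 10 excludes $z^*$, since $\theta\notin I_n$. A level $l\le n$ requires $\psi(\pm w_l)=\theta+O(1/D)$, which holds for only $O(1)$ values of the unexposed integer $w_l$. The total probability is $O(Ln/W_n)\le1/100$.

*The simulated run ends with the correct output.* Such a run has not exposed $\nu_n$, so its output is the same when $\nu_n$ is reversed. But the solution $z^*$ for one sign is infeasible for the other. Indeed, it has $\zeta<0$, so it lies neither in $\mathcal S_0$ nor in another cluster. Its value of $|\xi|$ separates it from levels $0,\dots,n$, and (8) separates it from the other choice of $z^*$. So this event has probability at most $1/2$.

If the true run is correct and addresses the cluster at most $L$ times, one of these events occurs. After removing the conditioning, the cluster is therefore addressed more than $L$ times with probability at least $2/3-0.61>1/20$.

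Summing over the clusters gives $\Omega(kn)=\Omega(\Lambda(k,U))$ expected calls on the random instance, and hence on some fixed instance. □

**Corollary 1.** *Fix $\rho$, and consider $U$-bounded instances of Min-Min BODO, or of Max-Min BODO with $\rho>1$, accessed by $F$- and $G$-calls. For large $U$, the following hold for both deterministic and randomized algorithms.*

1. *There is a constant $k_0$ such that, for $k_0\le k\le\ell\le U^{2/3}$, the optimal worst-case number of calls on instances with at most $k$ solutions and $\mathrm{cert}\le\ell$ is $\Theta(\ell+\Lambda(k,U))$.*
2. *The optimal worst-case ratio of the number of calls to $\mathrm{cert}(\mathcal S)$ is $\Theta(\log U)$.*
3. *The optimal worst-case number of calls is $\Theta(U^{2/3})$, and so is the maximum number of solutions.*

*Algorithm 1 attains all three bounds on calls without knowing $U$, $k$ or $\ell$.*

*Proof.* The upper bounds follow from Theorem 2 and (3). Here we use $\Lambda(k',U)=O(\Lambda(k,U))$ for $k'\le k$, and $\Lambda(k,U)\le k\log(2+U)$.

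For the lower bound in item 1, apply Theorems 3 and 4 with small constant multiples of $\ell$ and $k$. For item 2, apply Theorem 4 with $k=1$. For item 3, apply it with $k=\lfloor c_\rho U^{2/3}\rfloor$. □

## 6. Illustrative example

We run Algorithm 1 on the assignment instance of [1, Section 5], with $\rho=1$. We use the Pareto set reported there:
$$(68,9),\ (71,8),\ (80,7),\ (110,5),\ (131,4),\ (262,3).$$

**Step 1.** Minimizing $Q$ gives $(262,3)$, so $\bar\alpha=524/3$. The calls at $0$, $68/9$ and $71/8$ find the solution $(71,8)$. The calls at $\bar\alpha$, $262/3$ and $131/4$ find the solution $(131,4)$.

**Step 2.** The first chord has $m=15$, where $(80,7)$ and $(110,5)$ tie. Suppose that $(80,7)$ is returned. The call at $80/7$ shows that it is a solution. The intervals $[15,131/4]$ and $[71/8,80/7]$ remain.

**Step 3.** On $[15,131/4]$, the call at $m=17$ returns $(110,5)$. *FIND* calls $22$ and $131/4$ and reaches the right endpoint. On the remaining interval $[15,17]$, the call at $m=15$ identifies an edge, and a $G$-call finds no solution of ratio 15.

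**Step 4.** On $[71/8,80/7]$, the call at $m=9$ identifies an edge, and a $G$-call finds no solution of ratio 9.

The three solutions are obtained with 14 $F$-calls and $k-1=2$ $G$-calls. The run described in [1] tests seven weights for being the ratio of a solution.

## 7. Conclusion

For fixed $\rho$ and bounded integer objectives, we have determined, up to constant factors, the number of $F$- and $G$-calls needed to compute the $\rho$-$NF$ solution set for Min-Min BODO and for Max-Min BODO with $\rho>1$. A truncated version of the recursive Newton-like algorithm is optimal. Its cost is a constant multiple of the shortest certificate, plus a logarithmic search cost for each solution.

Two questions remain. The lower bound of Theorem 4 concerns $F$- and $G$-calls only, and we do not know whether other scalarizations can reduce the search cost. Our lower bounds also treat the feasible set as a black box, so they leave open faster methods for specific combinatorial problems.
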